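\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\FMS}{\hat F_n^{MS}}
\newcommand{\FMSX}{\hat F_{n,X}^{MS}}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf 1}

\title{Sharp binwidth conditions and the asymptotic distribution of the maximum smoothed likelihood estimator in the current status continuous mark model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groeneboom, Jongbloed and Witte introduced a maximum smoothed likelihood estimator (MSLE) for current status data with a continuous mark. It is based on a histogram with binwidths $\delta_n$ for time and $\eps_n$ for the mark. They proved consistency when $n\delta_n\eps_n\to\infty$ and conjectured a limit distribution. We show that the MSLE is consistent if and only if $n\eps_n\to\infty$, however fast $\delta_n$ tends to zero. We then derive its limit distribution. For $\delta_n\asymp n^{-1/5}$ the conjecture is true at grid points, on the whole conjectured range $n^{-2/5}\ll\eps_n\ll n^{-1/5}$, and needs an explicit correction between grid points. The lower end of this range is sharp. For $\eps_n\asymp n^{-2/5}$ the monotonicity constraints remain active and we obtain a different normal limit. For smaller $\eps_n$ the $L_1$-error of the marginal estimator is of larger order than $n^{-2/5}$.
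\end{abstract}

\noindent{\bf Keywords}: asymptotic normality, censored data, competing risks, histogram estimator, monotone spline

\medskip
\noindent{\bf AMS Subject Classification}: 62G05, 62G20, 62N02, 62E20.

\section{Introduction}
Event times in follow-up studies are seldom seen exactly. Under current status censoring a subject is inspected once, at a time $T$, and one only learns whether the event time $X$ satisfies $X\le T$. The nonparametric maximum likelihood estimator (MLE) then converges at rate $n^{1/3}$ (Groeneboom and Wellner (1992)). This remains true if one also learns which of finitely many causes produced the event (Groeneboom, Maathuis and Wellner (2008a,b)).

In the current status continuous mark model the cause is replaced by a continuous variable $Y$, and the aim is to estimate the distribution function $F_0$ of $(X,Y)$. Hudgens, Maathuis and Gilbert (2007) met such marks in an HIV vaccine trial, where $Y$ is a genetic distance that can only be measured after infection. Maathuis and Wellner (2008) show that the MLE is now inconsistent, and repair it by grouping the marks into a fixed number of classes. They suggest, without proof, that the classes may be refined as long as $n$ times their width tends to infinity.

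Several smooth estimators have been proposed since. The kernel plug-in estimators of Groeneboom, Jongbloed and Witte (2012a) are asymptotically normal at rate $n^{2/5}$, but need not be distribution functions. Jongbloed, van der Meulen and Pang (2021) obtain the pointwise posterior contraction rate $(n/\log n)^{-\rho/(3\rho+6)}$ for histogram priors and H\"older densities of order $\rho\le1$. Groeneboom, Jongbloed and Witte (2012b), hereafter GJW, define the maximum smoothed likelihood estimator (MSLE) $\FMS$ from a histogram with cells of size $\delta_n\times\eps_n$. Their main theorem is uniform consistency. It assumes that $n\delta_n\eps_n\to\infty$, that all cells are occupied with probability tending to one, and that the densities are continuous, with that of $T$ bounded away from zero. On heuristic grounds they conjecture a normal limit for $\delta_n\sim c_1n^{-1/5}$ and $n^{-2/5}\ll\eps_n\ll n^{-1/5}$. Limit distributions of MSLEs are known in models without marks (Groeneboom, Jongbloed and Witte (2010), Groeneboom (2014)), but we know of no rate or limit distribution for $\FMS$.

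In this paper we prove that $n\eps_n\to\infty$ is necessary and sufficient for consistency, without smoothness assumptions. We also derive the limit distribution when $n\delta_n^3\eps_n$ has a limit $\kappa\in(0,\infty]$. The case $\kappa=\infty$ settles the conjecture. If $\kappa<\infty$, a positive fraction of the constraints is active, and their Lagrange multipliers produce an extra bias. Even if $\kappa=\infty$ the constraints cannot simply be dropped, because $n\delta_n^3\eps_n$ may diverge arbitrarily slowly.

Some ingredients have precedents. The MSLE adds up many nearly independent monotone fits, as do the pooled estimators of Banerjee, Durot and Sen (2019). The order $(n\eps_n)^{-2/3}$ in our lower bound is that of the bias bound of Dai et al.\ (2020) for isotonic regression with $n\eps_n$ observations. Dependence of bias and variance on the position between knots is familiar for regression splines (Zhou, Shen and Wolfe (1998)). Lemma \ref{lem:comp} is a local version of the uniform Lipschitz property of constrained splines; see Lebair and Shen (2018) and the references given there.

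Section \ref{sec:model} recalls the estimator and gives the identities on which the proofs rest. Consistency is treated in section \ref{sec:cons} and the limit distribution in section \ref{sec:asym}. Section \ref{sec:disc} discusses the choice of the binwidths. The technical lemmas are collected in appendix \ref{app}.

\section{Model description and characterization of the estimator}\label{sec:model}
Let $T$ be independent of $(X,Y)$, with continuous distribution function $G$. As in GJW the grid covers the range of the variables, and we rescale so that $X,Y,T\in(0,1]$. We observe $n$ independent copies of $(T,Z)$, where $Z=Y1_{\{X\le T\}}$. The marginal distribution function of $X$ is $F_{0,X}$. We use the same symbol for a distribution function and its measure.

Let $\delta=\delta_n=1/k$ and $\eps=\eps_n=1/l$ with integers $k,l$. Put $a_i=i\delta$, $A_i=(a_{i-1},a_i]$ and $m_i=a_i-\delta/2$. Put $B_0=\{0\}$ and $B_j=((j-1)\eps,j\eps]$ for $1\le j\le l$. Define
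\[
P_0=1-F_{0,X},\qquad P_j(t)=\Pr(X\le t,\,Y\in B_j)\quad(j\ge1),\qquad H_j(t)=\int_0^tP_j\,dG .
\]
Thus $H_j(t)=\Pr(T\le t,Z\in B_j)$. Let $\hat H_j$ be the empirical version of $H_j$, interpolated linearly between the grid points $a_i$, and let $\hat G=\sum_{j\ge0}\hat H_j$.

Let $P_j^F$ be defined like $P_j$, with $F$ in place of $F_0$. Up to an additive constant, the smoothed log-likelihood of GJW is
\[
l^S(F)=\sum_{j=0}^l\int\log P_j^F\,d\hat H_j .
\]
The MSLE $\FMS$ maximizes $l^S$ over the distributions with a constant density on each cell $A_i\times B_j$, $j\ge1$. A maximizer exists, since $l^S$ is upper semicontinuous on the simplex of cell masses. It need not be unique, and all our results hold for any measurable choice. We write $\FMSX$ for its first marginal, $\hat P_j$ for the corresponding functions $P_j^F$, and $\hat P_{i,j}=\hat P_j(a_i)$. For a sequence $x$ we write $\nabla x_i=x_i-x_{i-1}$ and $\bar x_i=(x_i+x_{i+1})/2$.

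Let $R_i$ be the uniform distribution function on $A_i$. For $1\le i\le k$ define
\begin{align*}
V_i&=\int\frac{1-R_i}{\hat P_0}\,d\hat H_0, &
c_{i,j}&=\nabla\hat P_{i,j}\int\frac{R_i(1-R_i)}{\hat P_j}\,d\hat H_j\quad(j\ge0),\\
\mu_{i,j}&=1-V_i-\int\frac{R_i}{\hat P_j}\,d\hat H_j, &
\nu_{i,j}&=\hat P_{i,j}\,\mu_{i,j}\quad(j\ge1).
\end{align*}
Put $\nu_{i,0}=0$, $V_0=0$, $V_{k+1}=m_{k+1}=1$ and $c_{k+1,j}=\nu_{k+1,j}=0$. A subscript $+$ denotes summation over $j\ge0$.

\begin{lemma}\label{lem:char}
For $1\le i\le k$ and $j\ge1$ we have $\mu_{i,j}\ge0$, $\mu_{i,j}\nabla\hat P_{i,j}=0$, and
\begin{equation}\label{eq:apriori}
\hat P_{i,j}\ge\hat H_j(a_i),\qquad \hat P_{i,0}\ge\hat H_0((a_i,1]),\qquad (1-V_i)\hat P_{i,j}\le\hat H_j(1).
\end{equation}
For $1\le i\le k$ and $j\ge0$ we have $|c_{i,j}|\le\hat H_j(A_i)$ and
\begin{align}
&\sum_{u=0}^{i-1}\hat P_{u,j}(V_{u+1}-V_u)=\hat H_j(m_i)-c_{i,j}-\nu_{i,j},\label{eq:cum}\\
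&V_i=\hat G(m_i)-c_{i,+}-\nu_{i,+}.\label{eq:V}
\end{align}
The last two identities also hold for $i=k+1$ and $j\ge1$.
\end{lemma}
See appendix \ref{app} for the proof.

\section{Consistency of $\FMS$}\label{sec:cons}
In this section we use the following conditions.
\begin{itemize}
\item[$(F.1)$] $F_0$ is continuous.
\item[$(G.1)$] $G$ is strictly increasing on $[0,1]$.
\item[$(C.1)$] $\delta_n\to0$ and $\eps_n\to0$.
\end{itemize}
We begin with a finite sample bound that needs none of them. Put $\pi_j=\Pr(Y\in B_j)$ for $j\ge1$, and
\[
\Delta_j=\|\hat H_j-H_j\|_\infty+\max_iH_j(A_i),\qquad \Delta=\sum_{j\ge0}\Delta_j .
\]
Both $\|\hat G-G\|_\infty$ and $\max_iG(A_i)$ are at most $\Delta$.

\begin{lemma}\label{lem:max}
There is an absolute constant $C$ such that $\E\Delta\le C\{(n\eps)^{-1/2}+\max_iG(A_i)\}$ and, whenever $j\ge1$ and $\hat P_{i,0}>0$,
\begin{equation}\label{eq:int}
\Big|\int_0^{a_i}(\hat P_j-P_j)\,dG\Big|\le C\Big\{\Delta_j+\frac{(\pi_j+\hat P_{i,j})\Delta}{\hat P_{i,0}}\Big\}.
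\end{equation}
\end{lemma}

\begin{proof}
Condition on the number of observations with $Z\in B_j$ and apply the Dvoretzky--Kiefer--Wolfowitz inequality. This bounds the expected supremum error of the empirical version of $H_j$ by $C\{H_j(1)/n\}^{1/2}$. Interpolation adds at most $\max_iH_j(A_i)\le\|P_j\|_\infty\max_iG(A_i)$. Summation over $j$ and the Cauchy--Schwarz inequality give the first claim.

Suppose that $\nu_{i,j}>0$. Since $\nu_{1,j}=\nu_{k+1,j}=0$, there are nearest indices $i^-<i<i^+$ at which $\nu_{\cdot,j}$ vanishes. By Lemma \ref{lem:char}, $\hat P_{\cdot,j}$ is constant from $i^-$ to $i^+-1$, and $c_{i,j}=0$. Subtracting the identities (\ref{eq:cum}) and (\ref{eq:V}) at $u\in\{i^-,i^+\}$ from those at $i$, we get
\[
\nu_{i,j}=\hat P_{i,j}(\nu_{i,+}-\nu_{u,+})+\int_{m_u}^{m_i}(d\hat H_j-\hat P_{i,j}\,d\hat G)+c_{u,j}+\hat P_{i,j}(c_{i,+}-c_{u,+}),
\]
where the integral is oriented. Take $u=i^-$ if $\hat P_{i,j}\ge P_j(m_i)$, and $u=i^+$ otherwise. Then
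\begin{equation}\label{eq:max}
\nu_{i,j}\le\hat P_{i,j}\nu_{i,+}+\int_{m_u}^{m_i}\big(d\hat H_j-P_j(m_i)\,d\hat G\big)+c_{u,j}+\hat P_{i,j}(c_{i,+}-c_{u,+}).
\end{equation}
With $H_j,G$ in place of $\hat H_j,\hat G$ the integral is nonpositive, because $P_j$ is nondecreasing. As $|c_{u,j}|\le2\Delta_j$, it follows that
\[
\nu_{i,j}\le\hat P_{i,j}\nu_{i,+}+4\Delta_j+(2\pi_j+4\hat P_{i,j})\Delta .
\]
This also holds if $\nu_{i,j}=0$. Summing over $j\ge1$ yields $\hat P_{i,0}\nu_{i,+}\le10\Delta$. Hence $\nu_{i,j}$ is bounded by the right side of (\ref{eq:int}), and (\ref{eq:V}) gives $|V_u-G(a_u)|\le14\Delta/\hat P_{i,0}$ for $u\le i$. By summation by parts, the left side of (\ref{eq:cum}) differs from $\int_0^{a_i}\hat P_j\,dG$ by at most $C\hat P_{i,j}\Delta/\hat P_{i,0}$. Its right side differs from $H_j(a_i)$ by at most $3\Delta_j+\nu_{i,j}$. This proves (\ref{eq:int}).
\end{proof}

\begin{theorem}\label{th:cons}
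Assume $(F.1)$, $(G.1)$ and $(C.1)$.
\begin{itemize}
\item[(i)] If $n\eps_n\to\infty$, then $\|\FMS-F_0\|_\infty\to0$ in probability.
\item[(ii)] If $Y$ has a density and $n\eps_n$ is bounded along a subsequence, then there is an $\eta>0$ such that $\Pr(\|\FMSX-F_{0,X}\|_\infty>\eta)\to1$ along that subsequence.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $t^*=\inf\{t:F_{0,X}(t)=1\}$ and $0<t<t^*$. Then $H_0((t,1])>0$, so by (\ref{eq:apriori}) the values $\hat P_{i,0}$ with $a_i\le t$ stay away from zero in probability. By Lemma \ref{lem:max}, $\sum_{j\ge1}|\int_0^t(\hat P_j-P_j)\,dG|\to0$ in probability. Let $w_j(z)$ be the fraction of $B_j$ lying in $(0,z]$. Then $\FMS(\cdot,z)=\sum_{j\ge1}w_j(z)\hat P_j$, while $\sum_{j\ge1}w_j(z)P_j\to F_0(\cdot,z)$ uniformly. Hence
\[
\int_0^t\big(\FMS(u,z)-F_0(u,z)\big)\,dG(u)\to0\quad\text{in probability}.
\]
By monotonicity, $\FMS(t,z)$ lies between its $G$-averages over $(t-h,t]$ and $(t,t+h]$. Letting $n\to\infty$ and then $h\downarrow0$ gives $\FMS(t,z)\to F_0(t,z)$ in probability. For $t'\ge t^*$ use $0\le\FMS(t',z)-\FMS(t,z)\le1-\FMS(t,1)$ and let $t\uparrow t^*$. Convergence to a continuous distribution function is automatically uniform.

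(ii) We work along the subsequence. Fix $t$ with $0<F_{0,X}(t)<1$ and let $t\in A_i$. Let $S_n$ be the fraction of subjects who have $X\le T\le a_{i-1}$ and share their class $B_j$ with no other value of $Y$ in the sample. Then
\[
\E S_n=\sum_{j\ge1}H_j(a_{i-1})(1-\pi_j)^{n-1},\qquad \sum_{j\ge1}H_j(a_{i-1})\to\int_0^tF_{0,X}\,dG>0 .
\]
The classes with $\pi_j>K\eps$ have total length at most $1/K$. Their total probability is therefore uniformly small for large $K$. For the other classes $(1-\pi_j)^{n-1}$ stays away from zero. Changing one subject changes $S_n$ by $O(1/n)$, so its variance is $O(1/n)$ by the Efron--Stein inequality. Thus $S_n\ge c>0$ with probability tending to one.

Each class counted in $S_n$ has $\mu_{i,j}=1-V_i$ and, by (\ref{eq:apriori}), $\hat P_{i,j}\ge1/n$. Since $|c_{i,+}|\le\hat G(A_i)$, identity (\ref{eq:V}) gives
\[
G(t)-V_i+o_p(1)=\nu_{i,+}\ge(1-V_i)S_n\ge0 .
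\]
It follows that $V_i\le G(t)-c(1-G(t))+o_p(1)$. On the event $\|\hat P_0-P_0\|_\infty\le\eta$, however,
\[
V_i\ge\int_0^{a_{i-1}}\frac{d\hat H_0}{P_0+\eta}\ge G(t)-\frac{\eta}{P_0(t)}+o_p(1).
\]
So the probability of this event tends to zero if $\eta<c(1-G(t))P_0(t)$.
\end{proof}

\section{Asymptotic distribution of $\FMS$}\label{sec:asym}
Fix $t_0\in(0,1)$ and $z_0\in(0,1]$. Let $I\subset(0,1)$ be a compact interval with $t_0$ in its interior. Smoothness is only required above $I$.
\begin{itemize}
\item[$(F.2)$] $F_0$ has a bounded density $f_0$. On $I\times[0,1]$, $f_0$ is positive, and both $f_0$ and $\partial_2F_0(t,z)=\int_0^tf_0(u,z)\,du$ are twice continuously differentiable.
\item[$(G.2)$] $G$ has a bounded density $g$, which is positive and twice continuously differentiable on $I$.
\item[$(C.2)$] $n\delta_n^5=O(1)$, $n\delta_n\eps_n^4=O(1)$ and $\kappa_n=n\delta_n^3\eps_n\to\kappa\in(0,\infty]$.
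\end{itemize}
For $\delta_n\asymp n^{-1/5}$, condition $(C.2)$ allows $n^{-2/5}\lesssim\eps_n\lesssim n^{-1/5}$.

The limit is described by an auxiliary problem. Let $(Md)_i=(d_{i-1}+4d_i+d_{i+1})/6$. Given a sequence $b$ and $s\in(0,\infty]$, we say that $(d,\zeta)$ \emph{solves $(b,s)$ at $i$} if
\begin{equation}\label{eq:aux}
(Md)_i=b_i+\zeta_i-\zeta_{i+1},\qquad\nabla d_i\ge-s,\qquad\zeta_i\ge0,\qquad\zeta_i=0\ \text{ if }\nabla d_i>-s .
\end{equation}
One may think of $d$ as the deviation of a monotone linear spline fit from a line with slope $s$. Let $N\ge3$ be odd and arrange the indices $|i|<N/2$ in a cycle. Then $M$ has spectrum in $[1/3,1]$, and (\ref{eq:aux}) gives the Kuhn--Tucker conditions for minimizing $\frac12d^\top Md-b^\top d$ subject to $\nabla d\ge-s$. So there is a unique solution $d=\Phi_s(b)$. The multiplier $\zeta$ is unique too, since some $\nabla d_i$ exceeds $-s$. Both are positively homogeneous in $(b,s)$.

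Let $\xi_i$ be independent standard normal variables on the cycle. For $\tau\ge0$ let $(U,\zeta)$ solve $(\bar\xi,1/\tau)$, and put
\[
\varphi_{N,\tau}(\omega)=\sum_i\E(U_iU_0)\cos i\omega,\qquad
\gamma_{N,\tau}(\omega)=\frac{\sum_i\E(U_i\bar\xi_0)\cos i\omega}{\cos^2(\omega/2)},\qquad
\Lambda_N(\tau)=\tau\,\E\zeta_0 .
\]

\begin{lemma}\label{lem:limit}
We have $\E U_i=0$. As $N\to\infty$, the functions $\varphi_{N,\tau}$, $\gamma_{N,\tau}$, $\Lambda_N$ and $\Lambda_N'$ converge to continuous limits $\varphi_\tau$, $\gamma_\tau\ge0$, $\Lambda$ and $\Lambda'$. The convergence is uniform for bounded $\tau\ge0$ and $|\omega|\le\pi$, where for $\gamma_{N,\tau}$ we keep $\omega$ away from $\pm\pi$. Moreover,
\[
\gamma_0(\omega)=\frac3{2+\cos\omega},\qquad\varphi_0(\omega)=\gamma_0(\omega)^2\cos^2(\omega/2),\qquad\Lambda(0)=\Lambda'(0)=0 .
\]
\end{lemma}

This is proved in the appendix. Now put $\tau(t,0)=0$ and, for $z>0$,
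\[
\tau(t,z)=\frac1{f_0(t,z)}\sqrt{\frac{\partial_2F_0(t,z)}{\kappa\,g(t)}},\qquad
D(z)=\frac1{g(t_0)}\,\frac{\partial}{\partial t}\int_0^zg(t)f_0(t,y)\Lambda(\tau(t,y))\,dy\,\Big|_{t=t_0}.
\]
Let $\E_0$ denote expectation given $T=t_0$. Under it $Z$ has an atom of size $P_0(t_0)$ at zero and density $\partial_2F_0(t_0,\cdot)$ on $(0,1]$. Define
\[
q(\omega)=\frac{\E_0\big[1_{(0,z_0]}(Z)\,\gamma_{\tau(t_0,Z)}(\omega)\big]}{\E_0\big[\gamma_{\tau(t_0,Z)}(\omega)\big]} .
\]

\begin{theorem}\label{th:clt}
Assume $(F.2)$, $(G.2)$ and $(C.2)$. Let the fractional parts $\theta_n$ of $t_0/\delta_n$ and $\vartheta_n$ of $z_0/\eps_n$ converge to $\theta$ and $\vartheta$. Then
\[
\sqrt{n\delta_n}\,\big\{\FMS(t_0,z_0)-F_0(t_0,z_0)-\delta_n^2\beta_1-\eps_n^2\beta_2\big\}\leadsto\mathcal N(0,\Sigma),
\]
where, with $F_0$, $g$ and their derivatives evaluated at $(t_0,z_0)$ and $t_0$,
\begin{align*}
\beta_1&=\frac{g'\,\partial_1F_0}{6g}+\frac{\theta(1-\theta)}2\,\partial_1^2F_0-D(z_0)+F_0\,D(1),\qquad
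\beta_2=\frac{\vartheta(1-\vartheta)}2\,\partial_2^2F_0,\\
\Sigma&=\frac1{2\pi g}\int_{-\pi}^\pi\big\{1-2\theta(1-\theta)(1-\cos\omega)\big\}\,
\E_0\Big[\big(1_{(0,z_0]}(Z)-q(\omega)\big)^2\varphi_{\tau(t_0,Z)}(\omega)\Big]\,d\omega .
\end{align*}
\end{theorem}

If $\kappa=\infty$, then $\tau=0$, $D=0$ and $q=F_0(t_0,z_0)$. The averages of $(2+\cos\omega)^{-1}$ and $(2+\cos\omega)^{-2}$ over a period are $1/\sqrt3$ and $2/(3\sqrt3)$. This gives the following explicit form.

\begin{corollary}\label{cor}
Assume $(F.2)$ and $(G.2)$. If $\delta_n\sim c_1n^{-1/5}$, $n^{-2/5}\ll\eps_n\ll n^{-1/5}$ and $\theta_n\to\theta$, then $n^{2/5}(\FMS(t_0,z_0)-F_0(t_0,z_0))$ is asymptotically normal with mean and variance
\[
c_1^2\Big\{\frac{g'\,\partial_1F_0}{6g}+\frac{\theta(1-\theta)}2\partial_1^2F_0\Big\}
\qquad\text{and}\qquad
\frac{F_0(1-F_0)}{c_1g}\Big\{\frac{\sqrt3}2-(6\sqrt3-9)\theta(1-\theta)\Big\}.
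\]
\end{corollary}

\begin{remark}\label{rem}
For $\theta\in\{0,1\}$ this is the limit conjectured in section 4 of GJW. For other $\theta$ the conjectured variance is too large. The corollary does not extend to any finite $\kappa$. To see this, take $f_0=1$ and $g(t)=2t$. Then $\tau(t,z)=(2\kappa)^{-1/2}$ for $z>0$, and the terms involving $D$ add $-z_0(1-t_0)\Lambda((2\kappa)^{-1/2})/t_0$ to $\beta_1$. From (\ref{eq:aux}) we get $\nabla(Md)_i\ge-s$, hence $2\zeta_i\ge-s-\nabla b_i$. Therefore $\Lambda(\tau)\ge\frac12\E(\tau\xi_0/\sqrt2-1)^+$. So the extra bias is nonzero for every finite $\kappa$, and diverges as $\kappa\downarrow0$.
\end{remark}

We use the following notation in the proofs. Put $\lambda_0=1$ and $\lambda_j=\eps$ for $j\ge1$, and
\[
p_j=P_j/\lambda_j,\qquad\hat p_j=\hat P_j/\lambda_j,\qquad y_{i,j}=\hat H_j(A_i)/(\delta\lambda_j),\qquad r=(n\delta)^{-1/2}.
\]
Positive constants $c,C$ do not depend on $n,i,j$. After shrinking $I$ we may assume that on $I$ the functions $p_j$ and their first three derivatives are uniformly bounded, that $p_j\ge c$ for $j\ge0$, that $p_j'\ge c$ for $j\ge1$, and that $H_0((t,1])\ge c$. Condition $(C.2)$ implies
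\begin{equation}\label{eq:orders}
\delta^2\lesssim r\lesssim\delta\sqrt\eps,\qquad\eps^2\lesssim r\lesssim n^{-1/3}.
\end{equation}
We write $\tO(a)$ for a quantity bounded by $Ca(\log n)^C$, uniformly in the indices. A quantity is \emph{negligible} if it is $O(n^{-K})$ for every $K$. For random quantities these bounds are meant on an event with probability tending to one. By (\ref{eq:orders}), $\tO(r\sqrt\eps)=o(r)$.

\begin{proof}[Proof of Theorem \ref{th:clt}]
We show that each $\hat p_j$ solves a perturbed version of (\ref{eq:aux}). These problems are linked by one common sequence $v$. We bound $v$, linearize, and then eliminate $v$.

\medskip\noindent\emph{Step 1: localization.}
Renumber the grid so that $a_0=t_0-\theta_n\delta$. Let $N$ be an odd integer with $N\sim(\log n)^6$. The total variation distance between the binomial$(n,\pi)$ and Poisson$(n\pi)$ laws is at most $\pi$ (Barbour and Hall (1984)). Apply this to the number of $T$'s in $\bigcup_{|i|\le N}A_i$, a set of probability $O(N\delta)$. It follows that, on a suitable probability space, the counts $n\hat H_j(A_i)$ with $|i|\le N$ coincide with independent Poisson variables of the same means, with probability tending to one. Represent these as quantile transforms of independent standard normal variables $\xi_{i,j}$, and let $Q_{i,j}$ be the rounding errors of Lemma \ref{lem:round}. Outside an event of negligible probability, all $|\xi_{i,j}|\le\log n$.

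Fix $j\ge0$ and suppress it where possible. Write $g,g',p,p',p''$ for the values at $a_0$ of $g$, $p_j$ and their derivatives. Put
\begin{gather*}
\sigma=\sqrt{\frac p{n\delta\lambda_jg}},\qquad s=\delta p',\qquad\alpha=\frac{\delta g'}g,\qquad\alpha^*=\frac12\Big(\alpha+\frac sp\Big),\qquad\tilde g_i=\frac{G(A_i\cup A_{i+1})}{2\delta g},\\
d_i=\hat p_j(a_i)-p-is,\qquad\zeta_i=\frac{\nu_{i,j}}{\delta\lambda_jg},\qquad\tilde c_i=\frac{c_{i,j}}{\delta\lambda_jg},\qquad v_i=\frac{V_{i+1}-V_i}{\delta g}-\tilde g_i .
\end{gather*}
We have $\sigma_0\asymp r$, while $\sigma_j\asymp r/\sqrt\eps\lesssim\delta\asymp s_j$ for $j\ge1$. Since both the $P_j$ and the $\hat P_j$ sum to one,
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\lambda_jp_j=1,\qquad\sum_{j\ge0}\lambda_jp_j'=\sum_{j\ge0}\lambda_jp_j''=\sum_{j\ge0}\lambda_jd_{i,j}=0 .
\end{equation}
Lemma \ref{lem:rate} and the formula $V_{i+1}-V_i=\int(R_i-R_{i+1})\hat P_0^{-1}d\hat H_0$ give $|d_i|+|v_i|\le C\delta\log n$ for $|i|\le N$.

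\medskip\noindent\emph{Step 2: expansion of the likelihood equations.}
Taking differences in (\ref{eq:cum}) gives
\begin{equation}\label{eq:exact}
(\tilde g_i+v_i)(p+is+d_i)=\bar y_i/g-\nabla\tilde c_{i+1}+\zeta_i-\zeta_{i+1}.
\end{equation}
By Taylor expansion and the definition of $Q_i$, we have $\tilde g_i=1+\alpha i+\tO(\delta^2)$ and
\begin{align*}
\E\bar y_i/g&=\tilde g_i(p+is)+\delta^2p''\big(\tfrac12i^2+\tfrac16\big)+\tfrac13\alpha s+\tO(\delta^3),\\
(y_i-\E y_i)/g&=\sigma\{1+\alpha^*(i-\tfrac12)\}\xi_i+\frac{\sigma^2}p\big\{\tfrac16(\xi_i^2-1)+Q_i\big\}+\tO(\delta^3),\\
\tilde c_i&=(s+\nabla d_i)\frac{y_i}g\int_0^1\frac{x(1-x)\,dx}{\hat p_j(m_i)+(x-\frac12)(s+\nabla d_i)}\\
&=\tfrac16(s+\nabla d_i)\{1+\alpha(i-\tfrac12)\}+\chi_i+\tO(\delta^3),
\end{align*}
where $\chi_i=(s+\nabla d_i)(\sigma\xi_i-\bar d_{i-1})/(6p)$. Substitute these in (\ref{eq:exact}) and use Lemma \ref{lem:char}. We find that $(d,\zeta)$ solves $(b,s)$ at all $|i|<N/2$, where
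\begin{align}
b_i&=\sigma\bar\xi_i-pv_i+e_i(d)+\tO(\delta^3+\delta|v_i|),\label{eq:b}\\
e_i(d)&=\delta^2p''\big(\tfrac12i^2+\tfrac16\big)+\tfrac16\alpha s+i\big\{\alpha^*\sigma\bar\xi_i-\alpha(Md)_i\big\}+\psi_i(d)+\frac{\sigma^2}p\bar Q_i,\label{eq:e}\\
\psi_i(d)&=\frac{\alpha^*\sigma}4\nabla\xi_{i+1}-\frac\alpha{12}(d_{i+1}-d_{i-1})-\nabla\chi_{i+1}+\frac{\sigma^2}{12p}(\xi_i^2+\xi_{i+1}^2-2).\nonumber
\end{align}
In particular $e_i(d)=\tO(\delta^2)$. For $j=0$ we have $\zeta=0$, and here and below the constraint parameter in $(b,s)$ and $\Phi_s$ is to be read as $\infty$.

\medskip\noindent\emph{Step 3: a bound for $v$.}
Let $(d^\circ,\zeta^\circ)$ solve $(b^\circ,s)$ on the cycle $|i|<N/2$, where $b^\circ=\sigma\bar\xi$. These solutions are independent for different $j$. Put $W_u=\{|i|\le N/u\}$ and $v^{(u)}=v1_{W_u}$. Let $b^{(u)}$ equal $b$ on $W_u$ and $b^\circ$ on the rest of the cycle. All inputs, and all $d$-components of solutions, are $O(\delta\log n)$. So runs of indices with $\nabla d_i=-s$ have length $O(\log n)$, and Lemma \ref{lem:comp} shows that for fixed $u\ge3$
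\begin{equation}\label{eq:loc}
d-\Phi_s(b^{(u)})\ \text{ is negligible on }W_{u+1}.
\end{equation}

Call a matrix \emph{local} if its entries are negligible at cyclic distance more than $(\log n)^3$ from the diagonal. If a symmetric local matrix $K$ has spectrum in $[c,3]$, then the entries of $K^{-1}$ are bounded, and negligible beyond distance $(\log n)^5$. Indeed, deleting the negligible entries of $K$ changes the inverse negligibly, and in $\frac14\sum_{u\ge0}(\mathrm{Id}-K/4)^u$ the terms with $u>(\log n)^2$ have a negligible sum. This polynomial approximation argument goes back to Demko, Moss and Smith (1984).

By (\ref{eq:b}), (\ref{eq:loc}) and Lemma \ref{lem:cyc}(i),(iv), we have $d=d^\circ-p\tilde Jv^{(3)}+\tO(\delta^2)$ on $W_4$. Here $\tilde J=\tilde J_j$ is symmetric and local, $0\le\tilde J_j\le M^{-1}$, and $\tilde J_0=M^{-1}$. Thus $\tilde K=\sum_j\lambda_jp_j\tilde J_j$ is local, with spectrum in $[c,3]$. By (\ref{eq:sum}),
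\[
\tilde Kv^{(3)}=\sum_j\lambda_jd_j^\circ+\tO(\delta^2)=\tO(r)\quad\text{on }W_4 .
\]
The last step is Chebyshev's inequality for each of the $N$ coordinates: the $d_j^\circ$ are independent, centered and bounded by $3\sigma_j\max_i|\xi_{i,j}|$, and $\sum_j\lambda_j^2\sigma_j^2=r^2/g$. Inverting $\tilde K$ gives $v=\tO(r)$ on $W_5$. By (\ref{eq:loc}) with $u=5$ it follows that $d-d^\circ=\tO(r)$ on $W_6$. Let $e^\circ=e(d^\circ)$, with neighbors taken on the cycle. Then
\begin{equation}\label{eq:b2}
b=b^\circ-pv+e^\circ+\tO(\delta r)\quad\text{on }W_7 .
\end{equation}

\medskip\noindent\emph{Step 4: linearization.}
Let $J=J_j$ be the Jacobian of $\Phi_s$ at $b^\circ$. It exists almost surely and is local, by Lemma \ref{lem:cyc}. Fix $C_1$ such that $\|b^{(7)}-b^\circ\|_\infty\le r(\log n)^{C_1}$ for all $j$, with probability tending to one. Call $j\ge1$ exceptional if the margin of $b^\circ$, as defined before Lemma \ref{lem:cyc}, is at most $6Nr(\log n)^{C_1}$. By Lemma \ref{lem:cyc}(ii) this has probability $\tO(r/\sigma_j)=\tO(\sqrt\eps)$. By Markov's inequality the fraction of exceptional $j$ is $\tO(\sqrt\eps)$. For all other $j$, Lemma \ref{lem:cyc}(iii), (\ref{eq:loc}) and (\ref{eq:b2}) give
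\[
d=d^\circ+Je^\circ-pJv^{(7)}+\tO(\delta r)\quad\text{on }W_8 .
\]
For exceptional $j$ the same holds with error $\tO(r)$.

Let $w_j\in[0,1]$ be nonrandom weights and put $K_w=\sum_j\lambda_jw_jp_j\E J_j$. By independence and Chebyshev's inequality, the entries of $\sum_j\lambda_jw_jp_jJ_j-K_w$ are $\tO(\sqrt\eps)$. Likewise $\sum_{j\ge1}\lambda_jw_jJ_je_j^\circ$ is within $\tO(\delta^2\sqrt\eps)$ of its mean. For $j=0$, $J_0=M^{-1}$ and the random part of $e^\circ$ is $\tO(\delta r)$. The means $\E(J_je_j^\circ)$ are computed in Lemma \ref{lem:bias}, in terms of constants $\varrho_j$. We obtain, for $i\in W_8$,
\begin{equation}\label{eq:lin}
\sum_j\lambda_jw_jd_{i,j}=\sum_j\lambda_jw_j\big\{d_{i,j}^\circ+\tfrac12i^2\delta^2p_j''+\tfrac16\alpha s_j-\varrho_j\big\}-(K_wv^{(7)})_i+\tO(r\sqrt\eps).
\end{equation}
First take all $w_j=1$, and write $K$ for $K_w$ and $\varrho=\sum_j\lambda_j\varrho_j$. The matrix $K$ is symmetric and local, has spectrum in $[c,3]$, and satisfies $K\one=\one$. By (\ref{eq:sum}),
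\[
v=K^{-1}\sum_j\lambda_jd_j^\circ-\varrho\one+\tO(r\sqrt\eps)\quad\text{on }W_9 .
\]
Next take $w_0=0$ and, for $j\ge1$, let $w_j$ be the fraction of $B_j$ lying in $(0,z_0]$. Put $F^*(t)=\sum_jw_jP_j(t)$. Substituting $v$ in (\ref{eq:lin}) gives, for $i=0,1$,
\begin{align}
\FMS(a_i,z_0)-F^*(a_i)={}&\sum_j\lambda_j\big[(w_j\mathrm{Id}-K_wK^{-1})d_j^\circ\big]_i\nonumber\\
&+\sum_j\lambda_jw_j\big\{\tfrac16\alpha s_j-\varrho_j+p_j\varrho\big\}+o_p(r).\label{eq:final}
\end{align}

\medskip\noindent\emph{Step 5: the limit.}
The value $\FMS(t_0,z_0)$ is the combination of these two values with weights $1-\theta_n$ and $\theta_n$. The same combination of $F^*(a_0)$ and $F^*(a_1)$ is the bilinear interpolant of $F_0$ at $(t_0,z_0)$, which equals
\[
F_0+\tfrac12\theta(1-\theta)\delta^2\partial_1^2F_0+\tfrac12\vartheta(1-\vartheta)\eps^2\partial_2^2F_0+o(r).
\]
By (\ref{eq:rho}) and Lemma \ref{lem:limit}, $\delta^{-2}\sum_j\lambda_jw_j\varrho_j\to D(z_0)$ and $\delta^{-2}\varrho\to D(1)$. This identifies the bias as $\delta^2\beta_1+\eps^2\beta_2+o(r)$.

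The random term is a sum of independent centered variables. The one with $j=0$ is normal, and the fourth moments of the others add up to $\tO(\eps r^4)$. It remains to find the variance. We have $d_j^\circ=\sigma_jU$, with $U$ as in Lemma \ref{lem:limit} for $\tau_j=\sigma_j/s_j$ if $j\ge1$ and $\tau_0=0$. The matrices $\mathrm{Cov}(U)$ and $\E J_j$ are circulant. At the frequencies $\omega=2\pi u/N$, $|u|<N/2$, their eigenvalues are $\varphi_{N,\tau_j}(\omega)$ and $\gamma_{N,\tau_j}(\omega)$; see the proof of that lemma. So the eigenvalues $q_n(\omega)\in[0,1]$ of $K_wK^{-1}$ approach $q(\omega)$, uniformly away from $\pm\pi$. The variance divided by $r^2$ is
\[
\frac1{gN}\sum_\omega\big\{1-2\theta_n(1-\theta_n)(1-\cos\omega)\big\}\sum_j\lambda_jp_j\big(w_j-q_n(\omega)\big)^2\varphi_{N,\tau_j}(\omega).
\]
This is a Riemann sum with bounded integrand, and it tends to $\Sigma$. Lyapunov's central limit theorem completes the proof.
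\end{proof}

For still finer mark classes the rate $n^{2/5}$ is lost in $L_1$, in every smooth model.

\begin{theorem}\label{th:lower}
Assume $(F.2)$ and $(G.2)$, and let $g$ have bounded variation. If $\delta_n=O(n^{-1/5})$ and $n^{-1}\ll\eps_n\ll n^{-2/5}$, then for some $\eta>0$
\[
\Pr\big(\|\FMSX-F_{0,X}\|_1>\eta\,(n\eps_n)^{-2/3}\big)\to1 .
\]
\end{theorem}

\begin{proof}
Put $h=(n\eps)^{-1/3}$, so that $h\to0$ and $n^{-1/2}+\delta^2=o(h^2)$. Let $t_0\in A_i$ and $i^\pm=i\pm\lceil h/\delta\rceil$. We argue on the event $\|\hat P_0-P_0\|_1\le\eta h^2$, where $\eta\le1$. The constants below do not depend on $\eta$.

Let $u\in\{i^-,i,i^+\}$. By (\ref{eq:apriori}) we may assume $\hat P_0\ge c$ on $[0,a_u]$. We make three replacements in the definition of $V_u$. Replacing $\hat H_0$ by $\E\hat H_0$ costs $O_p(n^{-1/2})$, by integration by parts. Replacing $\hat P_0$ by $P_0$ then costs at most $C\eta h^2$. Finally we replace $\E\hat H_0$ by $H_0$. On each interval of the grid this costs at most $\delta$ times the product of the oscillations of $gP_0$ and $(1-R_u)/P_0$, hence $O(\delta^2)$ in total. Therefore
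\begin{equation}\label{eq:Vlow}
|V_u-G(m_u)|\le C\eta h^2+o_p(h^2).
\end{equation}
By monotonicity $|\hat P_0-P_0|\le Ch$ on $I$. So $|c_{i,0}|\le Ch\hat H_0(A_i)=o_p(h^2)$. Also $\hat G(m_i)=G(m_i)+o_p(h^2)$, and (\ref{eq:V}) gives
\begin{equation}\label{eq:gap}
\sum_{j\ge1}(c_{i,j}+\nu_{i,j})\le C\eta h^2+o_p(h^2).
\end{equation}

For $j\ge1$ the left side of (\ref{eq:cum}) is a convex function of $V_i$, and it never exceeds $\hat H_j(m_i)$. By (\ref{eq:Vlow}) we may assume $(V_i-V_{i^-})/(V_{i^+}-V_{i^-})\le\frac12(1+Ch)$. Comparison with the chord from $i^-$ to $i^+$ gives $c_{i,j}+\nu_{i,j}\ge\frac12S_j^+$, where
\[
S_j=(1-Ch)\hat H_j((m_{i^-},m_i])-(1+Ch)\hat H_j((m_i,m_{i^+}]).
\]
Each $S_j$ is an average of $n$ bounded i.i.d.\ variables. Its mean is $O(\eps h^2)$ and its variance is of exact order $\eps h/n=\eps^2h^4$. As $n\eps h\to\infty$, the Berry--Esseen theorem gives $\E S_j^+\ge c\eps h^2$ for all $j\ge1$. One observation changes $\sum_jS_j^+$ by $O(1/n)$, so $\sum_jS_j^+\ge ch^2+O_p(n^{-1/2})$. For small $\eta$ this is incompatible with (\ref{eq:gap}), with probability tending to one.
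\end{proof}

\section{Discussion}\label{sec:disc}
For $\delta_n\asymp n^{-1/5}$ the mark binwidth has two thresholds. The first is $n^{-1}$, at which consistency fails. It does not depend on $\delta_n$, so it is the grouping of the marks that removes the inconsistency of the MLE. The second is $n^{-2/5}$. Above it, and below $n^{-1/5}$, the limit distribution does not depend on $\eps_n$. At the threshold the constraints enter the limit, and below it Theorem \ref{th:lower} applies. A choice such as $\eps_n\asymp n^{-3/10}$ lies well inside the middle range.

Condition $(C.2)$ also permits undersmoothing. If $n\delta_n^5\to0$, $n\delta_n\eps_n^4\to0$ and $\kappa=\infty$, the limit is centered. Its variance then depends only on $F_0(t_0,z_0)$, $g(t_0)$ and the known position of $t_0$ in the grid. That position matters: the factor in braces in the variance of Corollary \ref{cor} is about $0.87$ at a grid point and $0.52$ halfway between two. The simulation model of GJW, with $f_0(x,y)=x+y$ and $g(t)=2t$, is not covered by their theorem, but satisfies all our conditions on $F_0$ and $G$.

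We have not determined the pointwise limit when $n\delta_n^3\eps_n\to0$, nor the behavior at $t_0\in\{0,1\}$. The limit distribution of the grouped MLE of Maathuis and Wellner (2008) with a growing number of classes is also outside our results.

\appendix
\section{Technical lemmas and proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:char}]
The maximum of $l^S$ is finite, so $\hat P_j>0$ almost everywhere for $\hat H_j$. Mix $\FMS$ with the uniform distribution on $A_i\times B_j$. By monotone convergence the one-sided derivative of $l^S$ in this direction is $-\mu_{i,j}$, so $\mu_{i,j}\ge0$. We have $\hat P_j=\sum_iR_i\nabla\hat P_{i,j}$ and $\hat P_0=\sum_{i}\sum_{j\ge1}(1-R_i)\nabla\hat P_{i,j}$. Hence $\sum_{i}\sum_{j\ge1}\mu_{i,j}\nabla\hat P_{i,j}=1-\hat G(1)=0$, and every term vanishes. That is,
\[
\nabla\hat P_{u,j}=\nabla\hat P_{u,j}\Big\{V_u+\int\frac{R_u}{\hat P_j}\,d\hat H_j\Big\}.
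\]
Summing over $u\le i$ and keeping the second term gives the first inequality in (\ref{eq:apriori}). Summing over $u>i$ and $j\ge1$ and keeping the first term gives the second. For the third, suppose $\hat P_{i,j}>0$ and let $u\le i$ be the last index with $\nabla\hat P_{u,j}>0$. Then $\hat P_j\ge\hat P_{i,j}R_u$ and $\mu_{u,j}=0$, so $1-V_i\le1-V_u\le\hat H_j(1)/\hat P_{i,j}$.

The bound on $c_{i,j}$ follows from $R_i(1-R_i)|\nabla\hat P_{i,j}|\le\hat P_j$. Put $R_0=1$, $R_{k+1}=0$ and $m_0=c_{0,j}=\nu_{0,j}=0$. Since $\hat P_j$ is linear and $\hat H_j$ has constant density on each interval of the grid,
\[
\hat P_{u,j}\int\frac{R_u-R_{u+1}}{\hat P_j}\,d\hat H_j=\hat H_j(m_{u+1})-\hat H_j(m_u)+c_{u,j}-c_{u+1,j},
\]
where the left side is read as zero if $\hat P_{u,j}=0$. By the definitions and $\mu_{u+1,j}\nabla\hat P_{u+1,j}=0$, the left side equals $\hat P_{u,j}(V_{u+1}-V_u)+\nu_{u+1,j}-\nu_{u,j}$. This holds for $0\le u\le k$ if $j\ge1$ (with $\mu_{k+1,j}=0$), and for $0\le u<k$ if $j=0$. Summing over $u<i$ gives (\ref{eq:cum}). Summing that over $j$ gives (\ref{eq:V}), which is trivial for $i=k+1$.
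\end{proof}

\begin{lemma}\label{lem:rate}
Assume $(F.2)$, $(G.2)$ and $(C.2)$. With probability tending to one,
\[
|y_{i,j}-g(a_i)p_j(a_i)|+|\hat p_j(a_i)-p_j(a_i)|\le C\delta\log n
\]
for all $j\ge0$ and all $a_i$ in a fixed neighborhood of $t_0$.
\end{lemma}

\begin{proof}
There are $O(n)$ cells, and $n\delta^3\lambda_j\ge c$. By Bernstein's inequality we may therefore assume that $|y_{i,j}-\E y_{i,j}|\le\delta\log n$ and $\Delta_j\le C\lambda_j\delta$ for all $i,j$. This settles the first term. For $a_i\in I$, (\ref{eq:V}) gives $1-V_i\ge c$. Then (\ref{eq:apriori}) gives $\hat P_{i,0}\ge c$, and $\hat P_{i,j}\le C\eps$ for $j\ge1$. So $|\int_0^{a_i}(\hat p_j-p_j)\,dG|\le C\delta$ for $j\ge1$, by (\ref{eq:int}).

We use the following consequence of monotonicity. Let $\eta\ge\delta$. Suppose that $|\int_a^{a'}(\hat p_j-p_j)\,dG|\lesssim\eta^2$ for all $j\ge1$ and all grid points $a<a'\le a+2\eta$ in a subinterval of $I$. Then $|\hat p_j-p_j|\lesssim\eta$ at distance at least $3\eta$ from its ends. To see this at a grid point, integrate over a run of length between $\eta$ and $2\eta$ on either side, and use that $p_j$ is Lipschitz. The bound for $j=0$ follows by summation. As a first application we get $|\hat p_j-p_j|\le C\sqrt\delta$.

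Now suppose that $|\hat p_j-p_j|\le\eta$ for all $j\ge0$ on a subinterval of $I$, where $\delta\log n\le\eta\le C\sqrt\delta$. Put $\eta_1^2=\eta\delta\log n$. On this subinterval $|c_{i,j}|\le C\lambda_j\eta\delta$. For $j\ge1$ the flat pieces of $\hat p_j$ have length at most $C\eta$, because $p_j'\ge c$. So at distance $C\eta$ from the ends we have $|m_u-m_i|\le C\eta$ in (\ref{eq:max}). The densities of $\hat H_j/\lambda_j$ and $\hat G$ are within $C\delta\log n$ of $gp_j$ and $g$. Hence (\ref{eq:max}) gives $\nu_{i,j}\le\hat P_{i,j}\nu_{i,+}+C\eps\eta_1^2$. Summing over $j$, we find $\nu_{i,+}\le C\eta_1^2$, and then $\nu_{i,j}\le C\eps\eta_1^2$.

Take increments of (\ref{eq:V}) and (\ref{eq:cum}) between grid points $a<a'\le a+2\eta_1$. Those of $V$ are within $C\eta_1^2$ of those of $G$. Summation by parts then gives $|\int_a^{a'}(\hat p_j-p_j)\,dG|\le C\eta_1^2$. So the bound $\eta$ improves to $C_1\eta_1$ on an interval that is shorter by at most $C_1\eta$, with $C_1\ge1$ independent of $\eta$. As long as $\eta>4C_1^2\delta\log n$, this halves the bound. Iterating, we reach $\eta\le4C_1^2\delta\log n$ after shortening the interval by $O(\sqrt\delta)$ in total.
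\end{proof}

The next two lemmas concern the auxiliary problem (\ref{eq:aux}).

\begin{lemma}\label{lem:comp}
Let $(d,\zeta)$ and $(d',\zeta')$ solve $(b,s)$ and $(b',s)$ at all $|i|\le m$. Suppose that each of $\zeta,\zeta'$ has a zero among any $\ell\le m$ consecutive indices in this range. Then
\begin{align*}
|d_0-d_0'|&\le3\max_{|i|\le m}|b_i-b_i'|+2^{-\lfloor m/\ell\rfloor}\max_{|i|\le m}|d_i-d_i'|,\\
|\zeta_0-\zeta_0'|&\le\ell\max_{|i|\le\ell}|b_i-b_i'|+\ell\max_{|i|\le\ell}|d_i-d_i'| .
\end{align*}
\end{lemma}

\begin{proof}
Put $x=d-d'$ and $B=\max_{|i|\le m}|b_i-b_i'|$, and let $|i|\le m-\ell$. Let $i^-\le i$ be the last zero of $\zeta$, and $i^+>i$ the first zero of $\zeta'$. For $i^-<u\le i$ we have $\nabla d_u=-s\le\nabla d_u'$. For $i<u<i^+$ we have $\nabla d_u'=-s\le\nabla d_u$. So $x_u\ge x_i$ for $i^-\le u<i^+$. Summing (\ref{eq:aux}) over these $w=i^+-i^-$ indices gives
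\[
(w-\tfrac13)x_i+\tfrac16(x_{i^--1}+x_{i^+})\le\sum_u(Mx)_u\le wB-\zeta_{i^+}-\zeta'_{i^-}\le wB .
\]
Together with the symmetric argument this shows $|x_i|\le\frac32B+\frac12\max_{|u-i|\le\ell}|x_u|$. Iteration gives the first inequality. For the second take $i=0$, note that $\zeta_0-\zeta_0'\le\sum_{i^-\le u<0}\{b_u-b_u'-(Mx)_u\}$, and use symmetry again.
\end{proof}

For the solution $(d,\zeta)$ of $(b,s)$ on the cycle, call $i$ \emph{tight} if $\nabla d_i=-s$. Let $\mathcal S$ be the space of vectors $x$ with $\nabla x_i=0$ at all tight $i$. The \emph{margin} of $b$ is $\mathfrak m(b)=\min_i(\nabla d_i+s+\zeta_i)$. In the next lemma $\|\cdot\|$ is the maximum norm and $|i-u|$ is the cyclic distance.

\begin{lemma}\label{lem:cyc}
On the cycle the following statements hold.
\begin{itemize}
\item[(i)] $\|d-d'\|\le3\|b-b'\|$ and $\|\zeta-\zeta'\|\le4N\|b-b'\|$. If $\ell>6\|b\|/s$, no $\ell$ consecutive indices are tight.
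\item[(ii)] For $\sigma>0$ and $0<\eta<s$, $\Pr(\mathfrak m(\sigma\bar\xi)\le\eta)\le CN^3\eta/\sigma$.
\item[(iii)] If $\mathfrak m(b)>0$, then $d$ and $\zeta$ are affine on the ball $\|b'-b\|<\mathfrak m(b)/(6N)$. Their Jacobians $J$ and $L$ satisfy, with $\ell$ as in (i),
\[
J=J^\top,\qquad0\le J\le M^{-1},\qquad|J_{iu}|+|L_{iu}|/\ell\le C2^{-|i-u|/\ell}.
\]
Moreover $JMx=x$ and $LMx=0$ for $x\in\mathcal S$. In particular $J\one=\one$ and $L\one=0$.
\item[(iv)] For any $b,b'$ we have $\Phi_s(b')-\Phi_s(b)=\tilde J(b'-b)$, where $\tilde J$ satisfies the displayed relations for $J$ with $\ell>6\max(\|b\|,\|b'\|)/s$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Extend periodically and apply Lemma \ref{lem:comp} with $\ell=N$ and $m\to\infty$. Taking $b'=0$ gives $\|d\|\le3\|b\|$. Finally, $\ell$ consecutive tight indices force $\ell s\le2\|d\|$.

(ii) Fix $i$ and let $h$ be the vector with $h^\top x=\nabla x_i$ for all $x$. Along a line $b+th$ the solution is continuous and piecewise affine, since there are finitely many possible tight sets. On each open piece the derivative satisfies $\dot d\in\mathcal S$ and $M\dot d-h\perp\mathcal S$. Consider $\Upsilon(t)=\nabla d_i+s-\zeta_i$, so that $|\Upsilon|=\nabla d_i+s+\zeta_i$. If $i$ is tight, then $h\perp\mathcal S$. Hence $\dot d=0$, $\dot\zeta_i=-1$ and $\dot\Upsilon=1$. If $i$ is not tight, then
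\[
\dot\Upsilon=h^\top\dot d=\max_{x\in\mathcal S}(2h^\top x-x^\top Mx)\ge0 .
\]
If in this case $\Upsilon<s$, some other index is not tight, since $\sum_u\nabla d_u=0$. Then $\mathcal S$ contains the indicator of an arc that contains $i$ but not $i-1$. Taking $x$ equal to this indicator divided by $N$ gives $\dot\Upsilon\ge1/N$. So $\{|\Upsilon|\le\eta\}$ is an interval of length at most $2N\eta$.

Since $N$ is odd, the smallest singular value of $x\mapsto\bar x$ is $\sin(\pi/(2N))\ge1/N$. Thus $h=\bar x$ for a vector $x$ of Euclidean length at most $2N$. Conditioning on the component of $\xi$ orthogonal to $x$ gives $\Pr(|\Upsilon|\le\eta)\le CN^2\eta/\sigma$. Now sum over $i$.

(iii) By (i) the tight set is constant on the ball, so (\ref{eq:aux}) is a fixed linear system there. It says that $Jh\in\mathcal S$, that $Lh$ vanishes off the tight set, and that
\begin{equation}\label{eq:JL}
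(MJh)_i=h_i+(Lh)_i-(Lh)_{i+1}.
\end{equation}
Hence $J=S(S^\top MS)^{-1}S^\top$, where the columns of $S$ form a basis of $\mathcal S$. This gives the algebraic claims. The decay follows from (i) and Lemma \ref{lem:comp}, applied to a small perturbation of $b_u$.

(iv) By (ii), Lebesgue almost every point has positive margin. So for almost every small translate of the segment $[b,b']$ we may integrate $J$ along it. Let the translation tend to zero along a sequence for which these integrals converge.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Summing (\ref{eq:aux}) gives $\sum_iU_i=\sum_i\xi_i$, so $\E U_i=0$ by rotation invariance. All bounds below are uniform for bounded $\tau$. Build the cycles of lengths $N$ and $N+2$ from the same variables. Their inputs agree for $|i|\le(N-3)/2$. If $\max_i|\xi_i|\le\sqrt N$, Lemma \ref{lem:comp} applies with $\ell=O(\sqrt N)$, and the two values of $(U_0,\zeta_0)$ differ by at most $CN2^{-c\sqrt N}$. The opposite event has probability at most $CNe^{-N/2}$, and on it we use Lemma \ref{lem:cyc}(i). So the difference is $O(N^{-5})$ in $L_2$.

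Telescoping and rotating, we find for odd $m\le N$ that $(U_i,\zeta_i)$ is within $O(m^{-4})$ in $L_2$ of a function of the $m$ variables nearest to $i$. This function does not depend on $N$ or $i$. It follows that
\[
\E(U_iU_0),\qquad\E(U_i\bar\xi_0),\qquad\E\{\zeta_0(\xi_i^2-1)\}
\]
are $O((1+|i|)^{-4})$ uniformly in $N$, and converge uniformly in $\tau$ for each fixed $i$. For fixed $N$ they are continuous in $\tau\ge0$, by dominated convergence. By homogeneity, $\Lambda_N(\tau)$ is the mean multiplier for $(\tau\bar\xi,1)$. Differentiating the normal density therefore gives $\Lambda_N'(\tau)=\sum_i\E\{\zeta_0(\xi_i^2-1)\}$. This proves the convergence statements.

Gaussian integration by parts gives $\E(U\bar\xi^\top)=(\E J)\,\mathrm{Cov}(\bar\xi)$, and the circulant matrix $\mathrm{Cov}(\bar\xi)$ has eigenvalues $\cos^2(\omega/2)$. So at the frequencies $\omega=2\pi u/N$ the numbers $\gamma_{N,\tau}(\omega)$ are the eigenvalues of $\E J$. Hence $\gamma_\tau\ge0$. For $\tau=0$ we have $U=M^{-1}\bar\xi$ and $\zeta=0$, which gives the explicit formulas.
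\end{proof}

The next lemma is a form of the Cornish--Fisher expansion for the Poisson distribution.

\begin{lemma}\label{lem:round}
Let $\xi$ be standard normal and let $\Pi$ be its quantile transform to the Poisson law with mean $m$, where $n^c\le m\le n$. Put $Q=\Pi-m-\sqrt m\,\xi-(\xi^2-1)/6$. For large $n$, on the event $|\xi|\le\log n$, we have $|Q|\le1$ and $\E(Q\mid\Pi)=\tO(m^{-1/2})$.
\end{lemma}

\begin{proof}
Put $x=(y-m)/\sqrt m$ and $z(y)=x-(x^2-1)/(6\sqrt m)$. Let $y$ be an integer with $|x|\le4\log n$. By Stirling's formula and Taylor expansion, both $\Pr(\Pi=y)$ and $\Pr(z(y-\frac12)<\xi\le z(y+\frac12))$ equal
\[
(2\pi m)^{-1/2}e^{-x^2/2}\Big\{1+\frac{x^3-3x}{6\sqrt m}+\tO(1/m)\Big\}.
\]
Both laws give mass $O(e^{-7\log^2n})$ to the remaining range. Summing over the smaller tail, we see that for $|x|\le2\log n$ the tail probabilities agree up to a factor $1+\tO(1/m)$. Hence $\{\Pi=y\}$ is an interval of values of $\xi$ with endpoints $z(y\pm\frac12)+\tO(1/m)$. On this interval $Q=-\sqrt m\,(\xi-z(y))+\tO(m^{-1/2})$, and the normal density is constant up to a factor $1+\tO(m^{-1/2})$. Both claims follow.
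\end{proof}

\begin{lemma}\label{lem:bias}
In the notation of the proof of Theorem \ref{th:clt}, for $i\in W_5$,
\[
\E(Je^\circ)_i=\tfrac12i^2\delta^2p''+\tfrac16\alpha s-\varrho_j+\tO(\delta^3).
\]
Here $\varrho_0=0$ and, for $j\ge1$,
\begin{equation}\label{eq:rho}
\varrho_j=\frac{\delta^2}{g(a_0)}\,\frac d{dt}\big\{g(t)p_j'(t)\Lambda_N(\tau_j(t))\big\}\Big|_{t=a_0},\qquad
\tau_j(t)=\frac1{p_j'(t)}\sqrt{\frac{p_j(t)}{\kappa_ng(t)}} .
\end{equation}
\end{lemma}

\begin{proof}
All variables involved are functions of $\xi$, with second moments bounded by a power of $n$. So the event $\max_i|\xi_i|>\log n$ contributes negligibly to expectations.

We first remove the rounding errors from (\ref{eq:e}). The Poisson means are of exact order $\sigma^{-2}$. By Lemma \ref{lem:round} the standardized Poisson counts $\xi_i'$ satisfy $\xi_i'=\xi_i+\tO(\sigma)$. Let $J'$ be the Jacobian at $\sigma\bar\xi'$, or zero if the margin there vanishes. By Lemma \ref{lem:cyc}(ii),(iii), $\Pr(J\ne J')=\tO(\sigma)$. Since $J'$ is a function of the counts, Lemma \ref{lem:round} gives $\E(J'\bar Q)=\tO(\sigma)$. So the last term of (\ref{eq:e}) contributes $\tO(\sigma^3)=\tO(\delta^3)$.

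The rest of $e^\circ$ has the form $e_i=e_i'+ie_i''+\frac12i^2\delta^2p''$, where $e''=\alpha^*b^\circ-\alpha Md^\circ$. The law of $(e',e'',J,L)$ is invariant under rotation of the cycle. Hence $\E\psi_i(d^\circ)=0$. Also $\E e_i''=0$, so
\begin{equation}\label{eq:Ee}
\E e_i=\delta^2p''\big(\tfrac12i^2+\tfrac16\big)+\tfrac16\alpha s .
\end{equation}
For $j=0$ we have $L=0$. Let $j\ge1$. Since $L$ is local, for $i\in W_3$ and up to negligible terms,
\[
\E(Le)_i=\sum_u\E\big[L_{0u}\big\{e_u'+(i+u)e_u''+\tfrac12(i+u)^2\delta^2p''\big\}\big].
\]
As $L\one=0$, this is affine in $i$, with slope $\E(Le'')_0+\delta^2p''\,\E(L\iota)_0$, where $\iota_u=u$.

Put $\tau=\sigma/s=\tau_j(a_0)$, so that $\E\zeta_0^\circ=s\Lambda_N(\tau)$. Differentiating in $\sigma$, which is allowed by Lemma \ref{lem:cyc}(i), gives $\E(Lb^\circ)_0=s\tau\Lambda_N'(\tau)$. For $h_i=\zeta_i^\circ-\zeta_{i+1}^\circ$ the solution of (\ref{eq:JL}) is $Jh=0$, $Lh=-\zeta^\circ$. Hence $LMd^\circ=Lb^\circ-\zeta^\circ$, and
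\[
\E(LMd^\circ)_0=-s\{\Lambda_N(\tau)-\tau\Lambda_N'(\tau)\}.
\]
The vector $d^\circ+s\iota$ has zero increments at all tight indices, except possibly where the cycle closes. It therefore agrees with an element of $\mathcal S$ outside $O(\log n)$ indices near $\pm N/2$. Away from these indices $M\iota=\iota$. By Lemma \ref{lem:cyc}(iii), $(LMd^\circ)_0+s(L\iota)_0$ is negligible. So, up to a negligible term, the slope is
\[
\alpha^*s\tau\Lambda_N'(\tau)+(\alpha s+\delta^2p'')\{\Lambda_N(\tau)-\tau\Lambda_N'(\tau)\}.
\]
This equals $\varrho_j$, because $\delta\tau_j'(a_0)/\tau=\alpha^*-\alpha-\delta^2p''/s$.

Taking expectations in (\ref{eq:JL}) now gives $M\,\E(Je)=\E e-\varrho_j\one$ on $W_4$, up to negligible terms. The operator $M$ preserves constants and maps $\frac12i^2$ to $\frac12i^2+\frac16$, and $M^{-1}$ is local. Together with (\ref{eq:Ee}) this proves the lemma.
\end{proof}

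\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Ann. Statist.} 47, 720--757.
\item Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 473--480.
\item Dai, R., Song, H., Barber, R.F. and Raskutti, G. (2020). The bias of isotonic regression. \emph{Electron. J. Stat.} 14, 801--834.
\item Demko, S., Moss, W.F. and Smith, P.W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
\item Groeneboom, P. (2014). Maximum smoothed likelihood estimators for the interval censoring model. \emph{Ann. Statist.} 42, 2092--2137.
\item Groeneboom, P., Jongbloed, G. and Witte, B.I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. \emph{Ann. Statist.} 38, 352--387.
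\item Groeneboom, P., Jongbloed, G. and Witte, B.I. (2012a). Smooth plug-in inverse estimators in the current status continuous mark model. \emph{Scand. J. Stat.} 39, 15--33.
\item Groeneboom, P., Jongbloed, G. and Witte, B.I. (2012b). A maximum smoothed likelihood estimator in the current status continuous mark model. \emph{J. Nonparametr. Stat.} 24, 85--101. arXiv:1109.1172.
\item Groeneboom, P., Maathuis, M.H. and Wellner, J.A. (2008a). Current status data with competing risks: consistency and rates of convergence of the MLE. \emph{Ann. Statist.} 36, 1031--1063.
\item Groeneboom, P., Maathuis, M.H. and Wellner, J.A. (2008b). Current status data with competing risks: limiting distribution of the MLE. \emph{Ann. Statist.} 36, 1064--1089.
\item Groeneboom, P. and Wellner, J.A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, Basel.
\item Hudgens, M.G., Maathuis, M.H. and Gilbert, P.B. (2007). Nonparametric estimation of the joint distribution of a survival time subject to interval censoring and a continuous mark variable. \emph{Biometrics} 63, 372--380.
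\item Jongbloed, G., van der Meulen, F. and Pang, L. (2021). Bayesian nonparametric estimation in the current status continuous mark model. arXiv:1911.10387.
\item Lebair, T.M. and Shen, J. (2018). A two stage $k$-monotone B-spline regression estimator: uniform Lipschitz property and optimal convergence rate. \emph{Electron. J. Stat.} 12, 1388--1428.
\item Maathuis, M.H. and Wellner, J.A. (2008). Inconsistency of the MLE for the joint distribution of interval censored survival times and continuous marks. \emph{Scand. J. Stat.} 35, 83--103.
\item Zhou, S., Shen, X. and Wolfe, D.A. (1998). Local asymptotics for regression splines and confidence regions. \emph{Ann. Statist.} 26, 1760--1782.
\end{list}

\end{document}
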